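# ISCA Converges Linearly: From a Factor $1/n^2$ to $1-\varepsilon$ for $k$-Hyperplane Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the lower bounds of ISCA, a spatial branch-and-bound method for $k$-Hyperplane Clustering in $\mathbb R^n$, improve with depth. Its initial relaxation is known to be within a factor $1/n^2$ of the optimum, but its refinements were not shown to improve this factor. We prove that, with the assignment fixed, $d$ refinements per hyperplane raise it to $n^{-2/2^{\lfloor d/(n-1)\rfloor}}$ on every instance. As $\varepsilon\to0$, the resulting depth for a factor $1-\varepsilon$ is at most four times the worst-case depth of any rule for placing the new vertices. We then let the assignment be reoptimized at every node, which makes the node relaxations nonconvex. Under a mild condition on which hyperplane is refined, the gap still closes linearly, and, for fixed $n$ and $k$, the depth needed is polylogarithmic in the signal-to-noise ratio. ISCA branches by Tuy's $\omega$-subdivision, for which, to our knowledge, only convergence without a rate was known in general dimension.

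## 1 Introduction

In *$k$-Hyperplane Clustering* ($k$-HC), introduced by Bradley & Mangasarian (2000), points $a_1,\dots,a_m\in\mathbb R^n$, $n\ge2$, are fitted by $k$ hyperplanes in the least-squares sense. With $[k]:=\{1,\dots,k\}$, the problem reads

$$\mathrm{OPT}:=\min_{(w,\gamma)}\Big\{\sum_{i\in[m]}\min_{j\in[k]}(a_i^\top w_j-\gamma_j)^2:\ \|w_j\|_2\ge1,\ j\in[k]\Big\}.\tag{1}$$

Spatial Branch and Bound (SBB) methods for (1) relax the norm constraints. Coniglio (2026) uses the valid constraints $\|w_j\|_1\ge1$ and $\|w_j\|_\infty\ge1/\sqrt n$, which give lower bounds within a factor of order $1/n$. The *Iterative Simplicial-Complex Approximation* (ISCA) method of Anonymous (2026) instead excludes the interior of a regular simplex $\Delta$ inscribed in the unit sphere. It then enlarges the excluded set by adding the radial projections of its relaxation solutions as vertices. That paper proves that no feasible solution is lost (its Theorem 2) and that the initial relaxation has a value $\mathrm{OPT}_\Delta$ with

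$$\tfrac1{n^2}\,\mathrm{OPT}\le\mathrm{OPT}_\Delta\le\mathrm{OPT}\tag{2}$$

(its Theorem 7). Its Proposition 8 gives a better factor on facets of small diameter, but the diameters are not shown to become small.

Splitting a cone along the ray through the relaxation solution is the $\omega$-subdivision of the conical algorithm, which originates with Tuy (1964). Its convergence was open for decades, until Locatelli (1999) and Jaumard & Meyer (2001) proved it for concave minimization. Locatelli & Raber (2000) treated the simplicial version, and Kuno & Ishihama (2015) gave another proof. These results concern convex node relaxations and, as far as we know, give no rate. Rates are classical for rules that ignore the relaxation solution, such as longest-edge bisection (Kearfott, 1978). They rest on shrinking diameters, a property that is delicate for other rules (Dickinson, 2014).

**Contributions.** We replace (2) by guarantees that tend to 1 with the depth, with no assumption on the shape of the facets.

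- With the assignment fixed, every $n-1$ refinements of each hyperplane replace the guaranteed factor by its square root (Theorem 3). The resulting depth is optimal up to a constant factor as the gap tends to zero (Proposition 4).
- With the assignment free, as it is in (2), the gap decreases exponentially with the depth (Theorem 7), provided that the hyperplane chosen for refinement carries a fixed share of the total violation.
- In the same setting, a second bound is polylogarithmic in the signal-to-noise ratio for fixed $n$ and $k$ (Theorem 8).

## 2 The ISCA tree

We recall the method in the form needed here. All proofs are in Appendix A. We assume $\mathrm{OPT}>0$, since otherwise (2) is already exact, and we write $\|\cdot\|$ for $\|\cdot\|_2$.

For an assignment $\sigma:[m]\to[k]$, let $C_j^\sigma:=\sum_{i:\sigma(i)=j}(a_i-\bar a_j)(a_i-\bar a_j)^\top$ be the *scatter matrix* of cluster $j$, where $\bar a_j$ is the mean of the cluster. An empty cluster has $C_j^\sigma=0$. Minimizing over $\gamma_j$ leaves the cost $w_j^\top C_j^\sigma w_j$, so that $\mathrm{OPT}=\min_\sigma\sum_j\lambda_{\min}(C_j^\sigma)$.

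A *facet* is a set $F=\mathrm{conv}\{p_1,\dots,p_n\}$ with linearly independent unit vertices. Its *up-extension* is $U(F):=\{\sum_i\lambda_ip_i:\lambda\ge0,\ \sum_i\lambda_i\ge1\}$. The *support* of a point of $\mathrm{cone}(F)$ is the set of vertices on which its coefficient is positive.

A node $N$ consists of facets $F_1,\dots,F_k$ and a nonempty set $\mathcal X$ of assignments. Its bound is

$$L(N):=\min\Big\{\sum_{j\in[k]}w_j^\top C_j^\sigma w_j:\ \sigma\in\mathcal X,\ w_j\in U(F_j),\ j\in[k]\Big\}.\tag{3}$$

As in (2), assignments are integral. A *relaxation solution* is any minimizer of (3) with $w_j\in F_j$ for all $j$. One exists by homogeneity, and ties may be broken arbitrarily. In the $(n+1)^k$ *root nodes*, the $F_j$ are facets of $\Delta$ and $\mathcal X$ contains all assignments. The least of their bounds is $\mathrm{OPT}_\Delta$.

An *assignment branching* splits $\mathcal X$ into two nonempty sets according to whether $\sigma(i)=j$. A *geometric branching* picks a hyperplane $j$ with $\|w_j\|<1$ and forms the *apex* $u:=w_j/\|w_j\|$. For each vertex in the support of $w_j$, it creates a child in which $u$ replaces that vertex.

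We use two facts from Anonymous (2026, Theorems 2 and 3, Lemma 6).

- **(P1)** Each child $F'$ of a facet $F$ is a facet, and $U(F')\subseteq U(F)$. The root nodes cover all feasible solutions of (1), and the children of a node cover those of the node.
- **(P2)** If $F$ occurs in the tree, then $\|w\|\ge1/n$ for all $w\in U(F)$.

In particular, bounds never decrease along a path. We also use the standard optimality criterion for nearest points in polytopes (see Wolfe, 1976).

**Lemma 1.** *Let $C\succeq0$, and let $w\in F$ minimize $x^\top Cx$ over $U(F)$, with value $\ell$. Then $w^\top Cx\ge\ell$ for all $x\in U(F)$, with equality when $x$ is a vertex in the support of $w$.*

## 3 An approximation guarantee at every depth

With the assignment fixed, (3) separates by hyperplane. The key observation is that an apex can enter the support of a later solution only after the bound has risen substantially. Until that happens, each branching uses up one of the older vertices, and there are only $n$ of them.

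**Lemma 2.** *Let $C\succeq0$, and let $F^0,\dots,F^d$ be facets. Suppose that $w_t\in F^t$ minimizes $x^\top Cx$ over $U(F^t)$, with value $\ell_t$, and that $F^{t+1}$ is a child of $F^t$ with apex $w_t/\|w_t\|$. Let $\nu:=\min\{x^\top Cx:x\in\mathrm{cone}(F^0),\ \|x\|=1\}$. Then*

$$\ell_{t+n-1}\ge\sqrt{\ell_t\,\nu}\qquad\text{whenever } t+n-1\le d.$$

For a node $N$ with $\mathcal X=\{\sigma\}$, let $\mathrm{OPT}(N)\ge\mathrm{OPT}$ be the value of (3) with the constraints $\|w_j\|\ge1$ added.

**Theorem 3.** *Let $N$ be a node with a fixed assignment, and let $N'$ be a descendant of $N$. Suppose that, for each $j\in[k]$, either the path from $N$ to $N'$ contains at least $d$ geometric branchings on $j$, or the relaxation solution of $N'$ has $\|w_j\|=1$. Then*

$$L(N')\ \ge\ n^{-2/2^{\lfloor d/(n-1)\rfloor}}\ \mathrm{OPT}(N).$$

*For $\varepsilon\in(0,1)$, the factor is at least $1-\varepsilon$ once $d\ge(n-1)\lceil\log_2(2\ln(n)/\varepsilon)\rceil$.*

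For $d=0$, minimizing over the root nodes and the assignments recovers the lower bound in (2). The factor then becomes $1/n$, $1/\sqrt n$, $1/\sqrt[4]n$, and so on, whatever the data and the value of $k$. For $n=7$, it rises from $1/49$ to more than $0.99$ within 54 refinements per hyperplane.

The next result shows that no other choice of the apexes, bisection included, does much better. It uses the instance on which Anonymous (2026) shows (2) to be tight.

**Proposition 4.** *Let $k=1$, let the points be $\pm e_1,\dots,\pm e_n$, and let $q:=\lfloor n/2\rfloor$. Let the apex at each node be an arbitrary unit vector of $\mathrm{cone}(F)$ other than a vertex, with one child per vertex in its support. Then, for every $d$, some node $N$ at depth $d$ below a root node has*

$$L(N)\le\big(1-\tfrac12\,4^{-\lceil d/q\rceil}\big)\mathrm{OPT}.$$

A factor $1-\varepsilon$ therefore requires depth at least $\frac q2\log_2\frac1{8\varepsilon}$. As $\varepsilon\to0$, the ratio of the depth in Theorem 3 to this one tends to $2(n-1)/q\le4$.

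## 4 Approximation guarantees with free assignments

Theorem 3 applies only after all points have been assigned. We now show that geometric branching closes the gap without any help from assignment branching, although the two may be interleaved in any way. The scatter matrices can now change from node to node, so Lemma 2 no longer applies.

### 4.1 The choice of the hyperplane

Let $(\sigma,w)$ be the relaxation solution of a node, and let

$$v_j:=\lambda_{\min}(C_j^\sigma)\,(1-\|w_j\|^2)$$

be the *weighted violation* of hyperplane $j$. For $\beta\in(0,1]$, we call a geometric branching on $j$ *$\beta$-balanced* if $v_j\ge\beta\sum_lv_l$. This condition only concerns which hyperplane is refined, and it is easy to meet:

- For $k=1$, it always holds with $\beta=1$.
- Choosing the largest $v_j$ gives $\beta=1/k$.
- ISCA's own rule, which chooses the smallest $\|w_j\|$, gives $\beta=\lambda_{\min}(C_j^\sigma)/\sum_l\lambda_{\min}(C_l^\sigma)$ if $C_j^\sigma$ is nonsingular. The same value applies if the rule skips the clusters with singular scatter matrices. Since there are finitely many assignments, $\beta$ is then bounded below by a positive constant of the instance.

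For the rest of this section, fix a node $N$ whose path from its root node contains $d$ geometric branchings, all $\beta$-balanced. Number the nodes at which they occur by $t=1,\dots,d$. At node $t$, let $L_t$ be the bound, $\sigma_t$ the assignment of the relaxation solution, $j_t$ the refined hyperplane, $w_t$ its normal, and $C_t$ its scatter matrix. Set

$$r_t:=\|w_t\|,\quad u_t:=\frac{w_t}{r_t},\quad b_t:=\frac1{r_t}-1,\quad \ell_t:=w_t^\top C_tw_t,\quad \mu_t:=\lambda_{\min}(C_t).$$

We measure the gap $g_t:=V-L_t$ against any value $V$ such that

$$\mathrm{OPT}\le V\le\sum_{j\in[k]}\lambda_{\min}(C_j^{\sigma_t})\qquad\text{for all }t\in[d].\tag{4}$$

The choice $V=\mathrm{OPT}$ is always allowed. So is the incumbent value UB, provided that it is updated at each node with the right-hand side of (4), which is the value of a feasible solution.

**Lemma 5.** *Suppose that $L(N)<V$. Then, for all $1\le t\le s\le d$:*

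*(i) $\mu_t>0$, and both $g_t$ and $\ell_t-\mu_tr_t^2$ are at most $\mu_t(1-r_t^2)/\beta$;*

*(ii) $\dfrac{\beta g_t}{(n+1)V}\le b_t\le n-1$;*

*(iii) $g_t-g_s\ge\ell_s-x^\top C_sx$ for every $x\in U(F)$, where $F$ is the facet of hyperplane $j_s$ at node $t$.*

### 4.2 Linear convergence

Let $\chi\ge1$ bound the condition numbers of those $C_t$ that are nonsingular. For example, $\chi$ may be the largest condition number of a nonsingular scatter matrix of a subset of the points. Set

$$\theta:=\Big(\frac{\beta}{4(n+1)\chi}\Big)^2.$$

The next lemma takes the place of Lemma 2. Between the creation and the removal of an apex, either the gap contracts or the infeasibility $b$ grows.

**Lemma 6.** *Suppose that $L(N)<V$. If the branching at node $s$ removes the apex created at node $t$, then $g_t/g_s\ge(3b_t/b_s)^\theta$.*

Since $b$ is bounded, it cannot keep growing, and the gap must contract.

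**Theorem 7.** *After $d$ geometric branchings, all $\beta$-balanced,*

$$L(N)\ \ge\ \Big(1-2\exp\Big(-\frac{\theta d}{kn}\Big)\Big)V.$$

*Hence $O(kn^3\chi^2\beta^{-2}\log(2/\varepsilon))$ geometric branchings along a path give a factor $1-\varepsilon$.*

### 4.3 Instances with low noise

If the clusters lie very close to hyperplanes, $\chi$ is large. A different argument, which is combinatorial, depends much more weakly on the data. Let $\Lambda$ be the largest eigenvalue of the scatter matrix of all $m$ points. We call $\rho:=\Lambda/\mathrm{OPT}\ge1$ the *signal-to-noise ratio*.

**Theorem 8.** *Let $\varepsilon\in(0,1)$ and $R:=3n^2\rho^{1/2}(\beta\varepsilon)^{-3/2}$. Then $L(N)\ge(1-\varepsilon)V$ whenever, for some integer $h\ge1$,*

$$d\ \ge\ k\binom{n+h+1}{n}\Big(1+\frac{4n^2}{\beta}R^{1/h}\ln\frac1\varepsilon\Big).$$

For fixed $n$, $k$, and $\beta$, the choice $h=\lceil\log_2R\rceil$ gives depth $O(\log^{n+1}(2\rho/\varepsilon))$. For fixed $h$, the depth is polynomial in $n$, $k$, and $1/\beta$, and it grows only like $\rho^{1/(2h)}$.

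The proof compares the hyperplane of an early facet with a supporting hyperplane of bounded slope. The use of such bounded hyperplanes to analyze $\omega$-subdivision is due to Jaumard & Meyer (2001); see also Kuno & Ishihama (2015).

Taking $V=\mathrm{UB}$ turns the above guarantees into a termination result.

**Corollary 9.** *Run ISCA with the bounds (3), $\beta$-balanced geometric branchings, and the incumbent update described after (4). Prune each node with $L\ge(1-\varepsilon)\mathrm{UB}$. Let $\chi$ be valid for all paths. Then, under any node selection, the run stops with $\mathrm{UB}\le\mathrm{OPT}/(1-\varepsilon)$, and no path contains more than $\lceil kn\theta^{-1}\ln(2/\varepsilon)\rceil$ geometric branchings. For each instance, the size of the tree is polynomial in $1/\varepsilon$.*

## 5 Concluding remarks

The factor $1/n^2$ describes only the top of the ISCA tree. Refining at the relaxation solution drives it to 1 at a linear rate, with no safeguarding bisections and no control of nearly degenerate facets.

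Like (2), our results concern relaxations with integral assignments, not the fractional Big-M relaxation used in the implementation of Anonymous (2026). They bound the depth of the tree, whose size can still be exponential in $n$ and $k$. We leave open the exact constant between Theorem 3 and Proposition 4, and whether a rate independent of the data holds with free assignments.

## A Proofs

**Proof of Lemma 1.** As $U(F)$ is convex, first-order optimality gives $w^\top C(x-w)\ge0$ for all $x\in U(F)$. Write $w=\sum_i\lambda_ip_i$ with $\lambda\ge0$ and $\sum_i\lambda_i=1$. Then $\ell=\sum_i\lambda_i\,w^\top Cp_i$ is an average of numbers that are at least $\ell$. Those with $\lambda_i>0$ must equal $\ell$. □

**Proof of Lemma 2.** The $\ell_t$ are nondecreasing by (P1). Let $r_i:=\|w_i\|$ and $u_i:=w_i/r_i$.

Suppose first that, for some $t\le i<s\le t+n-1$, the apex $u_i$ is a vertex of $F^s$ in the support of $w_s$. Apply Lemma 1 at $F^s$, and then at $F^i$ with $x=w_s\in U(F^i)$:

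$$\ell_s=w_s^\top Cu_i=\frac{w_i^\top Cw_s}{r_i}\ge\frac{\ell_i}{r_i}=\sqrt{\ell_i\cdot u_i^\top Cu_i}\ge\sqrt{\ell_t\,\nu}.$$

The claim follows, as $\ell_{t+n-1}\ge\ell_s$.

Otherwise, the supports of $w_t,\dots,w_{t+n-1}$ contain only vertices inherited from $F^t$. Each of the $n-1$ branchings then removes such a vertex, so $F^{t+n-1}$ retains just one, and $w_{t+n-1}$ equals it. This is a unit vector of $\mathrm{cone}(F^0)$, so $\ell_{t+n-1}\ge\max\{\nu,\ell_t\}\ge\sqrt{\ell_t\nu}$. □

**Proof of Theorem 3.** Let $\nu_j$ be the minimum of $x^\top C_j^\sigma x$ over the unit vectors of $\mathrm{cone}(F_j)$, where $F_j$ is the facet at $N$. These vectors lie in $U(F_j)$ by the triangle inequality, so $\mathrm{OPT}(N)=\sum_j\nu_j$. It suffices to compare the $j$-th term of $L(N')$ with $\nu_j$, and we may assume $\nu_j>0$.

If $\|w_j\|=1$ at $N'$, this term is at least $\nu_j$. Otherwise, apply Lemma 2 to the successive facets of hyperplane $j$ on the path. By (P2), $\ell_0/\nu_j\ge n^{-2}$, and by induction

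$$\ell_{i(n-1)}/\nu_j\ge n^{-2/2^i}\qquad\text{for }i\le\lfloor d/(n-1)\rfloor.$$

Monotonicity gives the stated factor. The last claim follows from $n^{-2/2^i}\ge1-2\ln(n)/2^i$. □

**Proof of Proposition 4.** The scatter matrix is $2I$, so $\mathrm{OPT}=2$. The midpoint of two unit vectors at distance $D$ has squared norm $1-D^2/4$. A node whose facet has diameter at least $D$ therefore has $L\le(1-D^2/4)\,\mathrm{OPT}$.

We claim that, from a facet of diameter at least $D$, there is a path of at least $q$ branchings along which all facets have diameter at least $D/2$.

Every apex has at least two vertices in its support, so any one prescribed vertex survives in some child. Take vertices $p,p'$ with $\|p-p'\|\ge D$, and follow children that keep both for as long as possible. If this is always possible, the claim holds. Otherwise, we reach a node whose apex $u$ has support exactly $\{p,p'\}$.

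Consider $u$ and the $n-2$ vertices other than $p,p'$. Each of these $n-1$ points is at distance at least $D/2$ from $p$ or from $p'$. So at least $\lceil(n-1)/2\rceil=q$ of them are that far from the same one, say $p$. Go to the child in which $u$ replaces $p'$, and then keep $p$ for $q-1$ more branchings. One of the $q$ far points survives throughout, which proves the claim.

The facets of $\Delta$ have diameter $\sqrt{2+2/n}>\sqrt2$. Iterating the claim gives a node at depth $d$ whose facet has diameter at least $\sqrt2\cdot2^{-\lceil d/q\rceil}$. □

**Proof of Lemma 5.** All $g_t$ are positive, since $L_t\le L(N)<V$.

(i) At node $t$, write $x_j$ for the normals, and let $m_j:=\lambda_{\min}(C_j^{\sigma_t})$. By (4),

$$g_t+\sum_j\big(x_j^\top C_j^{\sigma_t}x_j-m_j\|x_j\|^2\big)=V-\sum_jm_j\|x_j\|^2\le\sum_jv_j\le\frac{\mu_t(1-r_t^2)}\beta.$$

Every summand on the left is nonnegative, and the one with $j=j_t$ equals $\ell_t-\mu_tr_t^2$. This gives both bounds, and $g_t>0$ forces $\mu_t>0$.

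(ii) The upper bound is (P2). Again by (P2),

$$\mu_t(1-r_t^2)=\mu_tr_t^2\,b_t\,(1/r_t+1)\le(n+1)\,\mu_tr_t^2\,b_t.\tag{5}$$

The lower bound follows from (5), part (i), and $\mu_tr_t^2\le\ell_t\le V$.

(iii) Take the relaxation solution of node $s$ and replace $w_s$ by $x$. The regions and the sets of assignments are nested, so the result is feasible for (3) at node $t$. Hence $L_t\le L_s-\ell_s+x^\top C_sx$. □

**Proof of Lemma 6.** Write $w,C,\ell,\mu$ for $w_s,C_s,\ell_s,\mu_s$. Let $\varphi:=1-r_s^2$, $y:=u_t-w$, and $Y:=y^\top Cy$. The removed vertex $u_t$ is in the support of $w$, so Lemma 1 gives $w^\top Cy=0$.

*Step 1: a bound on $Y$.* Let $\tilde C:=C-\mu I$, so that $0\preceq\tilde C\preceq(\chi-1)\mu I$. From $\|w+y\|=1$, we get

$$w^\top\tilde Cy=-\mu\,w^\top y=\tfrac\mu2\big(\|y\|^2-\varphi\big).$$

By Lemma 5(i), $w^\top\tilde Cw\le\mu\varphi/\beta$. The Cauchy–Schwarz inequality for $\tilde C$ now yields

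$$\big(\|y\|^2-\varphi\big)^2\le4(\chi-1)\varphi\|y\|^2/\beta.$$

Hence $\|y\|^2\le2\varphi+4(\chi-1)\varphi/\beta\le4\chi\varphi/\beta$, and $Y\le4\chi^2\mu\varphi/\beta$. Put $M:=\mu r_s^2\le\ell$. By (5) and Lemma 5(i),

$$Y\le\frac{4\chi^2(n+1)Mb_s}\beta,\qquad g_s\le\frac{(n+1)Mb_s}\beta.\tag{6}$$

*Step 2: the decrease of the gap.* We have $j_t=j_s$. Let $F$ be the facet refined at node $t$. For $\delta\in[0,1]$, the point

$$x:=(1-\delta)w+\delta w_t=(1-\delta r_tb_t)\,w+\delta r_t\,y$$

lies in $U(F)$. Using Lemma 5(iii), $w^\top Cy=0$, and $r_tb_t=1-r_t\le1$, we obtain

$$g_t-g_s\ge\ell-x^\top Cx\ge2\delta r_tb_t\ell-\delta^2\big(r_tb_t\ell+r_t^2Y\big).$$

Take $\delta=r_tb_t\ell/(r_tb_t\ell+r_t^2Y)\in(0,1]$. Then

$$g_t-g_s\ge\frac{b_t^2\ell^2}{b_t\ell/r_t+Y}\ge\frac{b_t^2M^2}{(n+1)b_tM+Y},$$

because the middle expression increases with $\ell$ and $1/r_t\le n+1$. Let $\xi:=b_t/b_s$. By (6),

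$$\frac{g_t-g_s}{g_s}\ge\frac{\beta\,\xi^2}{(n+1)^2(\xi+4\chi^2/\beta)}\ge4\theta\,\frac{\xi^2}{1+\xi}\ge\theta(3\xi-1).$$

The last inequality is equivalent to $(\xi-1)^2\ge0$. Finally, $1+\theta(3\xi-1)\ge(3\xi)^\theta$ by concavity of $x\mapsto x^\theta$. □

**Proof of Theorem 7.** We may assume $d\ge1$ and $L(N)<V$. The $k$ facets of a node have $kn$ vertex positions in total, and each geometric branching overwrites one position. So some position is overwritten at nodes $t_1<\dots<t_q$ with $q\ge d/(kn)$, and the branching at $t_{i+1}$ removes $u_{t_i}$.

Multiply the $q-1$ inequalities given by Lemma 6, and then apply Lemma 5(ii):

$$\frac{g_{t_q}}V\le\frac{g_{t_1}}V\Big(\frac{b_{t_q}}{3^{q-1}b_{t_1}}\Big)^\theta\le\Big(\frac{g_{t_1}}V\Big)^{1-\theta}\Big(\frac{3n^2}\beta\Big)^\theta3^{-\theta q}\le2e^{-\theta q}.$$

The last step uses $g_{t_1}\le V$ and $\theta\ln(3n^2/\beta)\le3n^2\theta/\beta\le3/16<\ln2$. Since $V-L(N)\le g_{t_q}$, the theorem follows. □

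**Proof of Theorem 8.** Suppose that $L(N)<(1-\varepsilon)V$, so that $\varepsilon V<g_t\le V$ for all $t$. Let $\kappa:=R^{-1/h}<1$ and $\eta:=\beta\kappa/(2n^2)$.

Split $1,\dots,d$ greedily into maximal intervals, called *phases*, such that $g_{t_0}\le(1+\eta)g_t$ for all $t$ in the phase that starts at $t_0$. From the start of one phase to the start of the next, the gap drops by a factor larger than $1+\eta$. Hence the number of phases is at most

$$1+\frac{\ln(1/\varepsilon)}{\ln(1+\eta)}\le1+\frac{4n^2}\beta R^{1/h}\ln\frac1\varepsilon.$$

To contradict the hypothesis on $d$, it suffices to show that each phase contains fewer than $\binom{n+h+1}n$ branchings on each hyperplane.

Fix a phase and a hyperplane. Renumber these branchings as *steps* $1,\dots,T$, and let $F^0$ be the facet of the hyperplane at the first node of the phase. The vertices of $F^0$ have *birth time* 0, and $u_t$ has birth time $t$. The *parents* of $u_t$ are the vertices of the facet just before step $t$. Let $\alpha$ satisfy $\alpha^\top p=1$ at the vertices of $F^0$, and define $z(x):=\alpha^\top x-1$. Then $z\ge0$ on $U(F^0)$, which contains all the vertices under consideration.

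*Part 1: the parents contribute little to $z(u_t)$.* Write $u_t=\sum_p\lambda_pp$ in terms of its parents, so that $\lambda\ge0$ and $\sum_p\lambda_p=1/r_t$. Let $\zeta:=\alpha^\top w_t\ge1$. Apply Lemma 5(iii) between the first node of the phase and step $t$, with $x=w_t/\zeta\in F^0$. Together with Lemma 5(i) and $\mu_t\le n^2\ell_t$, this gives

$$\ell_t(1-\zeta^{-2})\le\eta g_t\le\eta\mu_t(1-r_t^2)/\beta\le\kappa\,\ell_t(1-r_t).$$

Hence $1-1/\zeta\le\kappa(1-r_t/\zeta)$. Multiplying by $\zeta/r_t$, we get

$$\sum_p\lambda_p\,z(p)=\frac{\zeta-1}{r_t}\le\kappa\Big(\frac\zeta{r_t}-1\Big)=\kappa\,z(u_t).\tag{7}$$

Moreover, $z(u_t)\ge b_t\ge\beta\varepsilon/(n+1)$ by Lemma 5(ii).

*Part 2: a supporting hyperplane of bounded slope.* Fix a step $s$. Let $\pi:=C_sw_s/\ell_s$, and define the linear function $\psi(x):=(\alpha-\pi)^\top x$. By Lemma 1,

$$\psi(p)\le z(p)\quad\text{for every vertex $p$ present just before step $s$},\tag{8}$$

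with equality for the vertex that step $s$ removes.

The scatter matrix of a subset is dominated by that of all the points, so $\|\pi\|^2\le\Lambda/\ell_s$. By Lemma 5(i), $\ell_s\ge\mu_s/n^2\ge\beta\varepsilon\,\mathrm{OPT}/n^2$. Thus $\|\pi\|\le n\sqrt{\rho/(\beta\varepsilon)}$, and, for every step $t$,

$$\frac{\psi(u_t)}{z(u_t)}\le1+\frac{1+\|\pi\|}{z(u_t)}\le1+(n+1)^2\rho^{1/2}(\beta\varepsilon)^{-3/2}<R.\tag{9}$$

*Part 3: only old vertices can be removed.* Set $\tau_0(s):=0$. Let $\tau_{i+1}(s)$ be the last step before $s$ that removes a vertex of birth time at most $\tau_i(s)$, or 0 if there is none. By induction, $\tau_0(s)\le\tau_1(s)\le\dots\le s-1$. We claim that, for $i=0,\dots,h$,

$$\psi(u_t)<R\kappa^i\,z(u_t)\qquad\text{whenever }\tau_i(s)<t<s.\tag{10}$$

For $i=0$, this is (9). Assume (10) for some $i<h$, and note that $R\kappa^i>1$. Let $\tau_{i+1}(s)<t<s$, and let $p$ be a parent of $u_t$.

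- If $p$ was born after $\tau_i(s)$, the induction hypothesis applies to it.
- Otherwise, none of the steps $t,\dots,s-1$ removes $p$, by the definition of $\tau_{i+1}(s)$. So (8) applies to it.

In both cases $\psi(p)\le R\kappa^iz(p)$, with strict inequality if $z(p)>0$. By linearity, either $\psi(u_t)\le0$ or $\psi(u_t)<R\kappa^i\sum_p\lambda_pz(p)$. By (7) and $z(u_t)>0$, both alternatives give (10) for $i+1$.

Since $R\kappa^h=1$, inequality (10) and the equality case of (8) show that *the vertex removed at step $s$ has birth time at most $\tau_h(s)$*.

*Part 4: counting the steps.* For $s=1,\dots,T+1$, define $\tau_i(s)$ as above. Let $c_i(s)$ be the number of vertices present after $s-1$ steps whose birth time is at most $\tau_i(s)$. Then

$$0\le c_0(s)\le\dots\le c_h(s)\le n.$$

For $s\le T$, let $i\le h$ be the least index such that the vertex removed at step $s$ has birth time at most $\tau_i(s)$. Its birth time exceeds $\tau_l(s)$ for all $l<i$. Induction on $l$ therefore gives $\tau_l(s+1)=\tau_l(s)$ for all $l\le i$. The new vertex has birth time $s$, which exceeds all these thresholds. Hence $c_l(s+1)=c_l(s)$ for $l<i$, and $c_i(s+1)=c_i(s)-1$.

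The vector $(c_0,\dots,c_h)$ thus decreases lexicographically at every step. There are $\binom{n+h+1}n$ nondecreasing vectors in $\{0,\dots,n\}^{h+1}$, so $T+1\le\binom{n+h+1}n$. □

**Proof of Corollary 9.** When a node is processed, the current UB satisfies (4) for its path. By Theorem 7, the node is pruned if that path contains $d:=\lceil kn\theta^{-1}\ln(2/\varepsilon)\rceil$ geometric branchings. A path also contains at most $mk$ assignment branchings. So the tree has at most $(n+1)^k2^{mk}n^d$ leaves, which is polynomial in $1/\varepsilon$.

By (P1), some leaf contains an optimal solution of (1). Its bound is at most $\mathrm{OPT}$ and, since it was pruned, at least $(1-\varepsilon)$ times the final UB. □
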